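# A Coding Theorem for Informativeness in Bayesian Persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much truth does a persuader give away when it reports on a long record? Deori and Kulkarni measured the truth revealed about a single symbol by the *informativeness* of the sender, and likened it to entropy. We determine its exponential rate. The source is i.i.d. with full support on a finite alphabet, the sender's utility is additive, and the receiver wants to recover the whole block. Assume that the truth is never tied with a lie for first place in the sender's preferences. We show that in every equilibrium outcome the probability of correct recovery is $e^{-nE^*+o(n)}$, and we give a single-letter formula for $E^*$. We also find the least truth revealed by a sender who may fall short of the optimum by $e^{-n\Delta}$, for all but countably many $\Delta>0$. For a uniform source, informativeness is within a constant factor of $\tau^n$, where $\tau$ is the fractional covering number of the sender's sets of favourite symbols. The only exception is a sender whose favourites form a nontrivial permutation, for which the factor is polynomial. For a non-uniform source, the exponent can also depend on the intensity of the sender's preferences.

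## 1 Introduction

A firm reports on a ledger with many entries to an auditor, who succeeds only by reconstructing the entire ledger. The firm would like some entries to be misread. But the auditor knows the firm's reporting policy, and accepts a reported ledger only if no other ledger explains the report better. A false ledger is therefore credible only if the firm also reports it, often enough, when it happens to be true. These honest reports are costly to the firm, and they are the only occasions on which the auditor succeeds. How often do they occur?

Deori and Kulkarni [1] answered this question for one uniformly distributed symbol. They showed that the sender's problem is a linear program with *trust constraints*. They defined informativeness as the least expected number of symbols correctly recovered at equilibrium, and proposed it as an analogue of entropy for utility functions.

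Entropy owes its meaning to a coding theorem. Our aim is to prove one for informativeness, and to do so for non-uniform sources as well. The difficulty is that informativeness is a property of the exact optimizers of a linear program of exponential size. Events of exponentially small probability can determine it, so it cannot be read off a strategy that is merely asymptotically optimal.

### 1.1 Main findings

Let the source be i.i.d. with a full-support prior $p$ on $q$ symbols. The sender's utility is a sum over letters, and the receiver maximizes the probability of recovering the block. Call a utility function *regular* if, whenever the truth is a favourite outcome of the sender, it is the only favourite. This holds, for instance, if the sender is never indifferent between the truth and a lie.

For long blocks, the trust constraints reduce to one inequality on the joint type of the source letter $X$ and the recovered letter $Y$:
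$$D(P_Y\|p)\le D(P_X\|p)+H(X|Y).$$
From this inequality we define an exponent $E^*$. Our main result, Theorem 4.2, shows that for a regular utility function **every** equilibrium outcome has probability of correct recovery $e^{-nE^*+o(n)}$. The theorem also gives the least such probability when the sender may lose $e^{-n\Delta}$, for all but countably many $\Delta>0$. When favourites are unique, $E^*$ is an optimization over two real parameters (Corollary 4.4).

In the uniform setting of [1], the answer is combinatorial and sharper. For a regular utility function, informativeness is $\Theta(\tau^n)$, where $\tau$ is a fractional covering number that depends only on the sender's favourites (Theorem 5.2). The exception is a sender whose favourites form a permutation other than the identity. Such a sender reveals the whole block with probability $n^{-\Theta(1)}$, even if it wants every letter misread. For non-uniform priors, favourites alone do not determine the exponent (Example 4.1).

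Regularity cannot be dropped (Example 5.1). Without it, we determine the exponent of the most informative equilibrium outcome, but in general only bound that of the least informative one.

### 1.2 Related work and organization

The persuasion model is due to Kamenica and Gentzkow [4]. Trust constraints and the notion of informativeness used here come from [1], which followed a deterministic version in [2]. Additive sender utility with exact block recovery was studied by Vora and Kulkarni [3] for a receiver who commits first.

Le Treust and Tomala [5] characterize the sender's value in block persuasion when the receiver's utility is also additive. Akyol, Langbort and Başar [6] treat quadratic Gaussian problems. Yachbes and Tardos [7] bound the utility of a receiver who counts correctly guessed bits. That linking many decisions relaxes incentive constraints is an idea of Jackson and Sonnenschein [8]. These works do not determine the probability of block recovery under an optimal persuasion policy.

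The quantities that appear for the uniform source are classical. They are the fractional covering number as a covering rate [9], Körner's entropy [10], and Marton's rate function [11]. They also arise when maximal leakage is minimized under distortion constraints [12, 13]. There, leakage is the designer's objective. Here it is a by-product of persuasion, and the sender cannot always obtain its favourite outcome. Our proofs use the method of types [14].

Section 2 formulates the problem. Section 3 defines the exponent and estimates the cost and benefit of truthful reports. Section 4 proves the coding theorem, Section 5 treats the uniform source, and Section 6 concludes.

## 2 Problem formulation

### 2.1 Notation

Logarithms are natural. The alphabet $\mathcal X$ has $q\ge2$ symbols, and $p(x)>0$ for all $x$. Write $H_\infty=-\log\max_xp(x)$ and $D(P)=D(P\|p)$.

A *coupling* $T$ is the distribution of a pair $(X,Y)$ on $\mathcal X^2$. Its marginals are denoted by $P$ and $Q$, and $H_T=H(X|Y)$. The set of sequences in $\mathcal X^n$ of type $P$ is $[P]$. For a joint type $T$, let $N(T)$ be the number of $\mathbf x$ that form a pair of type $T$ with a fixed $\mathbf y\in[Q]$.

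We use the following facts [14, Chapter 2], in which $o(n)$ is uniform over types.

- There are $e^{o(n)}$ joint types.
- $|[P]|=e^{nH(P)+o(n)}$ and $e^{-nD(P)-o(n)}\le p^n([P])\le e^{-nD(P)}$.
- $N(T)=e^{nH_T+o(n)}$, and likewise with $X$ and $Y$ exchanged.

If types $P_n$ converge to $P$, rounding the conditional distributions of $T$ gives joint types $T_n\to T$ with first marginal $P_n$. Conditional probabilities that are zero can be kept at zero.

### 2.2 Sender-receiver game on blocks

Let $U(y,x)$ be the sender's utility when $x$ is recovered as $y$. As in [1], we normalize $U(x,x)=0$. For blocks, put $U_n(\mathbf y,\mathbf x)=\sum_iU(y_i,x_i)$.

The source draws $\mathbf x$ from $p^n$. The sender commits to a randomized strategy $\pi(s|\mathbf x)$ with $q^n$ signals. The receiver chooses a strategy $\sigma(\mathbf y|s)$ that maximizes the probability of $\mathbf y=\mathbf x$. The sender evaluates $\pi$ by its expected utility under the worst such best response. The supremum of this quantity is the *Stackelberg game value* $U_n^*$. A strategy that comes within $\varepsilon$ of it is an *$\varepsilon$-Stackelberg equilibrium strategy* ($\varepsilon$-SES).

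The *outcome* of $(\pi,\sigma)$ is the joint distribution $J$ of $(\mathbf x,\mathbf y)$. Its expected utility is $U_n(J)$, and its probability of correct recovery is $\operatorname{tr}J=\sum_{\mathbf x}J(\mathbf x,\mathbf x)$. Call $J\ge0$ *feasible* if
$$\sum_{\mathbf y}J(\mathbf x,\mathbf y)=p^n(\mathbf x),\qquad J(\mathbf x,\mathbf y)\le J(\mathbf y,\mathbf y)\qquad\text{for all }\mathbf x,\mathbf y.\tag{1}$$
For uniform $p$ these are the trust constraints of [1]. The reduction to a linear program in [1] extends to any prior.

**Lemma 2.1.** *The value $U_n^*$ is the maximum of $U_n(J)$ over feasible $J$. The maximizers are exactly the accumulation points of outcomes of $\varepsilon$-SES as $\varepsilon\to0$.*

*Proof.* If $\sigma$ is a best response and $\sigma(\mathbf y|s)>0$, then $p^n(\mathbf x)\pi(s|\mathbf x)\le p^n(\mathbf y)\pi(s|\mathbf y)$. Multiplying by $\sigma(\mathbf y|s)$ and summing over $s$ gives (1).

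Conversely, mix a feasible $J$ with an arbitrarily small amount of the truthful outcome. The inequalities in (1) become strict for $\mathbf x\ne\mathbf y$. If the sender recommends $\mathbf y$ according to this mixture, obedience is the unique best response. Both claims now follow, since the feasible set is compact. ∎

We call the maximizers *equilibrium outcomes*.

**Definition 2.1** (Informativeness). For $\varepsilon\ge0$, let
$$I_n(\varepsilon)=\min\{\operatorname{tr}J:\ J\text{ feasible},\ U_n(J)\ge U_n^*-\varepsilon\}.$$

For uniform $p$, the informativeness of $U_n$ in the sense of [1] is $\mathfrak I(U_n)=q^nI_n(0)$.

Let $m(x)=\max_yU(y,x)$, and let $B(x)$ be the set of maximizers, which we call the *favourites* of $x$. For blocks, put $m_n(\mathbf x)=\sum_im(x_i)$ and $B_n(\mathbf x)=\prod_iB(x_i)$. Let $C=\{x:x\in B(x)\}$ be the set of symbols at which the sender is content with the truth.

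**Definition 2.2** (Regular utility function). $U$ is *regular* if $B(x)=\{x\}$ for every $x\in C$.

Fix constants $M\ge\delta>0$ such that $|U|\le M$ and $U(y,x)\le m(x)-\delta$ whenever $y\notin B(x)$. Then $m(x)=0$ on $C$, and $m(x)\ge\delta$ outside $C$.

## 3 Single-letter formulation

### 3.1 Trust constraints

By (1), a source sequence can send mass at most $p^n(\mathbf y)$ to the recovered sequence $\mathbf y$. Define
$$\phi(T)=H(Y|X)+\mathbb E\log\frac{p(Y)}{p(X)}=D(P)+H_T-D(Q).$$
For a joint type $T$ and $\mathbf x\in[P]$, the total room available to $\mathbf x$ within type $T$ is
$$p^n(\{\mathbf y:(\mathbf x,\mathbf y)\text{ has type }T\})=p^n(\mathbf x)\,e^{n\phi(T)+o(n)}.\tag{2}$$
Accordingly, call $T$ *trustworthy* if $\phi(T)\ge0$. Call it *favourite* if $Y\in B(X)$ almost surely. Write $U(T)=\mathbb E\,U(Y,X)$ and
$$V(P)=\max\{U(T):\ T\text{ is trustworthy with first marginal }P\}.$$
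Let $\mathcal O(P)$ be the set of maximizers, and put
$$h(P)=\max_{T\in\mathcal O(P)}H_T,\qquad g(P)=\sum_xP(x)\log\frac{p(B(x))}{p(x)}.$$

**Lemma 3.1.**

1. *$\phi$ is continuous and concave, and $\phi(P\times p)>0$.*
2. *The maximum of $\phi$ over favourite couplings with first marginal $P$ is $g(P)$. Hence $V(P)=\sum_xP(x)m(x)$ if and only if $g(P)\ge0$.*
3. *$V$ is continuous.*
4. *If $g(P)\le0$ and $U(T)\ge V(P)$, then $\phi(T)\le0$.*

*Proof.* Conditional entropy is continuous and concave, and $\phi(P\times p)=-\sum_xP(x)\log p(x)>0$. This proves part 1.

A favourite coupling with conditional distribution $W$ satisfies
$$\phi(T)=g(P)-\sum_xP(x)\,D\big(W(\cdot|x)\,\|\,p(\cdot|B(x))\big).$$
This proves part 2, with the maximum attained at $W(\cdot|x)=p(\cdot|B(x))$.

Compactness makes $V$ upper semicontinuous. Mixing a member of $\mathcal O(P)$ with a little of $P\times p$ makes $\phi$ positive at an arbitrarily small loss of utility. The resulting conditional distribution, extended arbitrarily outside the support of $P$, remains trustworthy for nearby marginals. So $V$ is also lower semicontinuous.

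For part 4, if $g(P)=0$ then $T$ is favourite, and part 2 applies. If $g(P)<0$ and $\phi(T)>0$, mix $T$ with a little of a favourite coupling with the same first marginal. The mixture is trustworthy and has utility above $V(P)$, which is impossible. ∎

**Definition 3.1** (Informativeness exponent). For $0<\Delta\le\infty$, let
$$\begin{aligned}
E_1(\Delta)&=\inf_P\{D(P)+h(P):\ D(P)<\Delta\},\\
E_2(\Delta)&=\inf_T\{D(Q):\ g(P)\le0,\ U(T)\ge V(P),\ D(Q)-H_T<\Delta\},\\
E(\Delta)&=\min\{H_\infty,\ E_1(\Delta),\ E_2(\Delta)\},
\end{aligned}$$
where $\inf\emptyset=\infty$. Put $E^*=E(\infty)$.

The term $E_1$ accounts for the truth that supports the bulk of each source type. The term $E_2$ comes from source types whose favourites have no room to spare. These types exhaust the room in every sufficiently attractive recovered sequence, and that room is available only if the sequence is reported truthfully.

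The function $E$ is nonnegative and nonincreasing, so it has at most countably many discontinuities. In both infima, the quantity compared with $\Delta$ is at most the objective. Therefore
$$E(\Delta)=E^*\qquad\text{for all }\Delta>E^*.\tag{3}$$
Taking $P$ to be a point mass shows that $E_1(\infty)\le H_\infty$. Thus $E^*=\min\{E_1(\infty),E_2(\infty)\}$.

### 3.2 The cost of truth

We compare the game with a relaxation that keeps only the row sums and the bounds $J(\mathbf x,\mathbf y)\le p^n(\mathbf y)$. Define
$$\theta(\mathbf x)=\max\big\{t:\ p^n(\{\mathbf y:U_n(\mathbf y,\mathbf x)\ge t\})\ge p^n(\mathbf x)\big\}.$$
We have $\theta(\mathbf x)\ge0$, since $U_n(\mathbf x,\mathbf x)=0$.

A *greedy row* for $\mathbf x$ is a vector $0\le j_{\mathbf x}\le p^n$ of total mass $p^n(\mathbf x)$ that equals $p^n$ where $U_n(\cdot,\mathbf x)>\theta(\mathbf x)$ and vanishes where $U_n(\cdot,\mathbf x)<\theta(\mathbf x)$. Such a row exists by the definition of $\theta$. Any choice of greedy rows has total utility
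$$\overline U_n=\sum_{\mathbf x}\Big[\theta(\mathbf x)p^n(\mathbf x)+\sum_{\mathbf y}p^n(\mathbf y)\big(U_n(\mathbf y,\mathbf x)-\theta(\mathbf x)\big)^+\Big].$$

**Lemma 3.2.**

1. *Every feasible $J$ satisfies $\sum_{\mathbf x}\theta(\mathbf x)J(\mathbf x,\mathbf x)\le\overline U_n-U_n(J)$.*
2. *Let $0\le b\le p^n$. For each $\mathbf x$, let $0\le j_{\mathbf x}\le b$ have total mass $p^n(\mathbf x)$. Then some feasible $J$ satisfies*
$$\operatorname{tr}J\le2\sum_{\mathbf x}b(\mathbf x),\qquad U_n(J)\ge\sum_{\mathbf x,\mathbf y}j_{\mathbf x}(\mathbf y)U_n(\mathbf y,\mathbf x)-\sum_{\mathbf x}b(\mathbf x)m_n(\mathbf x).$$

*Proof.* For part 1, diagonal entries earn nothing. On the other entries, use $U_n\le\theta+(U_n-\theta)^+$ and $J(\mathbf x,\mathbf y)\le p^n(\mathbf y)$, and sum.

For part 2, take
$$J(\mathbf x,\mathbf y)=\Big(1-\frac{b(\mathbf x)}{p^n(\mathbf x)}\Big)j_{\mathbf x}(\mathbf y)+b(\mathbf x)\mathbf 1\{\mathbf y=\mathbf x\}.$$
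The row sums are correct. For $\mathbf x\ne\mathbf y$ we have $J(\mathbf x,\mathbf y)\le b(\mathbf y)\le J(\mathbf y,\mathbf y)\le2b(\mathbf y)$. The utility bound holds because $j_{\mathbf x}$ earns at most $p^n(\mathbf x)m_n(\mathbf x)$. ∎

The next lemma bounds both the truth needed to approach the relaxation and the utility lost in doing so.

**Lemma 3.3.** *Let $0\le\gamma<\Delta\le\infty$ and $r<E(\Delta)$. There are feasible $J_n$ with*
$$\operatorname{tr}J_n\le e^{-nr+o(n)},\qquad \overline U_n-U_n(J_n)\le e^{-n\min\{r,\gamma\}+o(n)}.$$

*Proof.* Let $\mathbf y_0$ be a most probable sequence, and set $b(\mathbf y_0)=p^n(\mathbf y_0)$. For every other $\mathbf y$, of type $Q$ say, set
$$b(\mathbf y)=\min\{p^n(\mathbf y),\ e^{-nr}/|[Q]|\}.$$
Since $r<H_\infty$, the total mass of $b$ is at most $e^{-nr+o(n)}$. Moreover, $b(\mathbf y)=p^n(\mathbf y)$ whenever $D(Q)\ge r$.

We claim that for large $n$, each $\mathbf x$ whose type satisfies $D(P)\le\gamma$ has one of the following properties.

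- (a) $b(B_n(\mathbf x))\ge p^n(\mathbf x)$.
- (b) Whenever $U_n(\mathbf y,\mathbf x)\ge\theta(\mathbf x)$, the type $T$ of $(\mathbf x,\mathbf y)$ satisfies $D(Q)\ge r$ or $D(Q)-H_T\ge\gamma$.

Suppose that both fail for sequences $\mathbf x_n$ of unbounded length, and let $\mathbf y_n$ violate (b). Along a subsequence, the types of $(\mathbf x_n,\mathbf y_n)$ converge to a coupling $T^0$ with marginals $P,Q^0$. Then
$$D(P)\le\gamma,\qquad D(Q^0)\le r,\qquad D(Q^0)-H_{T^0}\le\gamma.$$

**Case 1.** $g(P)\le0$. By Lemma 3.1, there are couplings $T$ with first marginal $P$, with $\phi(T)>0$, and with $U(T)$ arbitrarily close to $V(P)$. Applying (2) to types that approximate them gives $\liminf\theta(\mathbf x_n)/n\ge V(P)$. Hence $U(T^0)\ge V(P)$. This gives $E_2(\Delta)\le D(Q^0)\le r$, a contradiction.

**Case 2.** $g(P)>0$. Here $\mathcal O(P)$ consists of favourite couplings, and $D(P)+h(P)\ge E_1(\Delta)>r$. Mix a coupling attaining $h(P)$ with a little of the coupling attaining $g(P)$. We obtain a favourite $T$ with $\phi(T)>0$ and $D(P)+H_T>r$.

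Approximate $T$ by favourite joint types whose first marginal is the type of $\mathbf x_n$. Summing $b$ over the partners of $\mathbf x_n$ in these types gives
$$\frac{b(B_n(\mathbf x_n))}{p^n(\mathbf x_n)}\ge\exp\big(n\min\{\phi(T),\ D(P)+H_T-r\}-o(n)\big).$$
So (a) holds for large $n$, again a contradiction. This proves the claim.

If $\mathbf x$ satisfies (a), then $\theta(\mathbf x)=m_n(\mathbf x)$, and we can choose a greedy row $j_{\mathbf x}\le b$. Choose arbitrary greedy rows for the other $\mathbf x$. We bound the excess $\sum_{\mathbf x,\mathbf y}(j_{\mathbf x}(\mathbf y)-b(\mathbf y))^+$.

Rows with $D(P)>\gamma$ have total mass at most $e^{-n\gamma+o(n)}$. In rows satisfying (b), excess occurs only on joint types with $D(Q)-H_T\ge\gamma$. Each of these carries mass at most $N(T)p^n([Q])\le e^{-n\gamma+o(n)}$. The total excess is thus at most $e^{-n\gamma+o(n)}$.

Move the excess of each row to $\mathbf y_0$, at a cost of at most $2Mn$ per unit mass. Since $p^n(\mathbf x)\le b(\mathbf y_0)$, every row is now bounded by $b$. Part 2 of Lemma 3.2 completes the proof. ∎

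### 3.3 The benefit of truth

Reporting one sequence truthfully creates room for many others at once. The following lemma turns this into a necessary condition for near-optimality. Call $J$ *symmetric* if it is invariant under simultaneous permutations of the coordinates of $\mathbf x$ and $\mathbf y$.

**Lemma 3.4.** *Let $J$ be feasible and symmetric, with $U_n(J)\ge U_n^*-\varepsilon$. Let $T$ be a joint type with $N=N(T)\ge2Mn/\delta$, and put*
$$\Gamma=J\big(\{(\mathbf x,\mathbf z):\ \mathbf x\in[P],\ U_n(\mathbf z,\mathbf x)\le nU(T)-\delta\}\big).$$
*Then*
$$\min\big\{\Gamma-\operatorname{tr}J,\ \ N\,(p^n([Q])-\operatorname{tr}J)\big\}\le4\varepsilon/\delta.\tag{4}$$

*Proof.* Write the left side of (4) as $2s$, and assume that $s>0$. Let $J^1$ be the restriction of $J$ to the off-diagonal pairs counted in $\Gamma$. Let $J^2$ be its restriction to off-diagonal pairs whose source sequence lies in $[Q]$. Their masses are at least $2s$ and $2s/N$. Make two changes to $J$.

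- Remove the multiple of $J^1$ that has mass $s$, and spread this mass uniformly over the pairs of type $T$.
- Remove the multiple of $J^2$ that has mass $s/N$, and spread this mass uniformly over the pairs $(\mathbf y,\mathbf y)$ with $\mathbf y\in[Q]$.

Both multiples are at most $1/2$, so all entries remain nonnegative. By symmetry, each change preserves every row sum. An entry of type $T$ gains at most $s/(N|[Q]|)$, which is what the diagonal entry of its column gains. No other off-diagonal entry grows, and no diagonal entry falls. The new outcome is therefore feasible.

Its utility exceeds that of $J$ by at least $s\delta-Mns/N\ge s\delta/2$. Hence $s\delta/2\le\varepsilon$. ∎

## 4 Informativeness of the sender

We first bound the truth revealed from below. This bound needs no regularity.

**Proposition 4.1.** *Let $0<\Delta\le\infty$. Let $J_n$ be feasible outcomes such that, for each $\gamma<\Delta$, we have $U_n^*-U_n(J_n)\le e^{-n\gamma}$ for all large $n$. Then $\operatorname{tr}J_n\ge e^{-nE(\Delta)-o(n)}$.*

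*Proof.* Suppose that $\operatorname{tr}J_n\le e^{-nr}$ along a subsequence, where $r>E(\Delta)$. Averaging over coordinate permutations preserves feasibility, utility and trace, so we take $J_n$ symmetric.

Summing (1) over $\mathbf y$ gives $\operatorname{tr}J_n\ge p^n(\mathbf x)$ for every $\mathbf x$. Hence $r\le H_\infty$, and so $E_1(\Delta)<r$ or $E_2(\Delta)<r$.

We begin with an observation about an arbitrary distribution $P$. Take types $P_n\to P$. Among joint types with first marginal $P_n$, let $T_n'$ carry the most mass under $J_n$. This mass is $e^{-nD(P)+o(n)}$. By (1), it is at most
$$N(T_n')\min\{p^n([Q_n']),\ \operatorname{tr}J_n\}.$$
Passing to a further subsequence on which $T_n'\to T'$, we obtain
$$\phi(T')\ge0,\qquad D(P)+H_{T'}\ge r.\tag{5}$$

The observation is that **no** coupling $T$ with first marginal $P$ satisfies all of
$$\begin{gathered}U(T)>U(T'),\qquad H_T>0,\\ \max\{D(P),D(Q)\}<r,\qquad\max\{D(P),D(Q)-H_T\}<\Delta.\end{gathered}\tag{6}$$
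Indeed, given such a $T$, apply Lemma 3.4 to types $T_n\to T$ with first marginal $P_n$. The lemma applies for large $n$ because $H_T>0$. The first inequality in (6) shows that $\Gamma$ includes the mass of $T_n'$. The third makes the trace negligible in both terms of (4). The left side of (4) is therefore at least
$$\exp\big(-n\max\{D(P),D(Q)-H_T\}-o(n)\big).$$
By the last inequality in (6), this contradicts the hypothesis on $J_n$.

We now consider three cases.

**Case 1.** $E_1(\Delta)<r$. Choose $P$ with $D(P)<\Delta$ and $D(P)+h(P)<r$. It is not a point mass, since $D(P)<r\le H_\infty$. By (5), $T'$ is trustworthy and $H_{T'}>h(P)$. Hence $U(T')<V(P)$.

Take $T^*\in\mathcal O(P)$ and let $T=(1-\eta)T^*+\eta(P\times p)$. For small $\eta>0$,
$$U(T)>U(T'),\qquad H_T\ge\eta H(P)>0,\qquad D(Q)\le D(P)+H_T<r.$$
Thus $T$ satisfies (6), a contradiction.

In the remaining cases $E_2(\Delta)<r$. Choose $T$ with
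$$g(P)\le0,\qquad U(T)\ge V(P),\qquad D(Q)<r,\qquad D(Q)-H_T<\Delta.\tag{7}$$

**Case 2.** Some symbol $x_0$ has $p(B(x_0))<p(x_0)$. We perturb $T$ so that $U(T)>V(P)$, keeping the two strict inequalities in (7).

If $g(P)<0$, mix in a little of a favourite coupling with first marginal $P$. If $g(P)=0$, then $T$ is favourite, and we mix in a little of a point mass at $(x_0,y)$ with $y\in B(x_0)$. The mixture is favourite and its first marginal has $g<0$. In both cases, Lemma 3.1 gives $U(T)>V(P)$ for the new coupling and its marginal.

Since $V$ is continuous, we can perturb $T$ once more to have full support, so that $H_T>0$. As $U(T)>V(P)$, the coupling is not trustworthy, which means that $D(P)<D(Q)-H_T$. Construct $T'$ for this $P$. By (5), $U(T')\le V(P)<U(T)$. Thus (6) holds, a contradiction.

**Case 3.** Every symbol has $p(B(x))\ge p(x)$. Let $Z$ be the set of symbols for which equality holds. By (7), $P$ is supported on $Z$ and $T$ is favourite.

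Suppose first that $H_T>0$. Take types $T_n\to T$ with support contained in that of $T$. For $\mathbf x\in[P_n]$ we have $p^n(\mathbf x)=p^n(B_n(\mathbf x))$. Hence (1) gives
$$\sum_{\mathbf z\notin B_n(\mathbf x)}J_n(\mathbf x,\mathbf z)\ge\sum_{\mathbf y\in B_n(\mathbf x)}\big(p^n(\mathbf y)-J_n(\mathbf y,\mathbf y)\big).$$
All terms on the right are nonnegative. Keeping those of type $T_n$ and summing over $\mathbf x\in[P_n]$, we get
$$\Gamma\ge N(T_n)\big(p^n([Q_n])-\operatorname{tr}J_n\big).$$
Since $D(Q)<r$, the left side of (4) is at least $e^{-n(D(Q)-H_T)-o(n)}$. This contradicts $D(Q)-H_T<\Delta$.

Suppose now that $H_T=0$. Put $A=\bigcup_{x\in Z}B(x)$. As $Q$ is supported on $A$,
$$-\log p(A)\le D(Q)<\min\{r,\Delta\}.$$
If two of the sets $B(x)$, $x\in Z$, intersect, draw $Y$ from $p(\cdot|A)$ and then draw $X$ uniformly from $\{x\in Z:Y\in B(x)\}$. This coupling satisfies (7) and has $H(X|Y)>0$, which we have just excluded.

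If the sets are disjoint, then $p(A)=p(Z)$. The distribution $\tilde P=p(\cdot|Z)$ then has $D(\tilde P)=-\log p(A)$ and $h(\tilde P)=0$. So $E_1(\Delta)<r$, and Case 1 applies. ∎

We can now prove the coding theorem.

**Theorem 4.2.** *Let $p$ have full support.*

1. *If $U$ is regular, every sequence $J_n$ of equilibrium outcomes satisfies*
$$\lim_{n\to\infty}-\frac1n\log\operatorname{tr}J_n=E^*.$$
*In particular, $I_n(0)=e^{-nE^*+o(n)}$.*
2. *Let $-\frac1n\log\varepsilon_n\to\Delta\in(0,\infty)$, where $E$ is continuous at $\Delta$. If $U$ is regular, or if $\Delta<E^*$, then*
$$\lim_{n\to\infty}-\frac1n\log I_n(\varepsilon_n)=E(\Delta).$$
3. *For arbitrary $U$, every sequence of equilibrium outcomes satisfies*
$$e^{-nE^*-o(n)}\le\operatorname{tr}J_n\le e^{o(n)}\max\{e^{-E^*},p(C)\}^n.$$
*The equilibrium outcomes of largest trace attain the upper bound within a factor $e^{o(n)}$.*

*Proof.* We start with part 3. The lower bound is Proposition 4.1 with $\Delta=\infty$.

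For the upper bound, apply Lemma 3.3 with $\Delta=\infty$, $\gamma=E^*$ and $r\uparrow E^*$. It gives $\overline U_n-U_n^*\le e^{-nE^*+o(n)}$. By Lemma 3.2,
$$\sum_{\mathbf x}\theta(\mathbf x)J_n(\mathbf x,\mathbf x)\le e^{-nE^*+o(n)}.\tag{8}$$
Let $k=\lceil1/\min_xp(x)\rceil$, and suppose that $\mathbf x$ has at least $k$ letters outside $C$. Replacing any one of them by a favourite gives a sequence of utility at least $\delta$ and probability at least $p^n(\mathbf x)/k$. These sequences are distinct, so $\theta(\mathbf x)\ge\delta$.

By (8), such $\mathbf x$ contribute at most $e^{-nE^*+o(n)}$ to the trace. The remaining sequences have total probability at most $e^{o(n)}p(C)^n$ for large $n$. This proves the upper bound.

In any equilibrium outcome, we may replace the rows indexed by $C^n$ with truthful rows. This preserves (1) and does not lower the utility. So some equilibrium outcome has trace at least $p(C)^n$. Together with the lower bound, this completes part 3.

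For part 1, it suffices to show that $p(C)\le e^{-E^*}$. If $C\ne\emptyset$, take $P=p(\cdot|C)$. By regularity, $\mathcal O(P)$ contains only the truthful coupling. Hence $E^*\le D(P)+h(P)=-\log p(C)$.

In part 2, Proposition 4.1 gives the lower bound on $I_n(\varepsilon_n)$. If $\Delta\ge E^*$, then (3) and continuity give $E(\Delta)=E^*$. The upper bound follows from $I_n(\varepsilon_n)\le I_n(0)$ and part 1.

If $\Delta<E^*$, choose $\Delta<\gamma<\Delta'$ and $\Delta<r<E(\Delta')$. Since $U_n^*\le\overline U_n$, the outcomes given by Lemma 3.3 for $\Delta'$ lose at most $\varepsilon_n$ for large $n$. Thus $I_n(\varepsilon_n)\le e^{-nr+o(n)}$. Let $r\uparrow E(\Delta')$ and then $\Delta'\downarrow\Delta$. ∎

### 4.1 Properties of the exponent

For one uniform symbol, full disclosure requires fully aligned objectives [1]. The class of senders with exponent zero is larger.

**Corollary 4.3.** *$E^*=0$ if and only if each $x$ has a unique favourite $f(x)$, the map $f$ is a permutation, and $p(f(x))=p(x)$ for all $x$.*

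*Proof.* For such an $f$ we have $g(p)=0$ and $h(p)=0$, so $E^*=0$.

For the converse, part 4 of Lemma 3.1 shows that each value in the infima defining $E_1$ and $E_2$ equals $\max\{D(P)+H_T,D(Q)\}$ for some $T$ with $U(T)\ge V(P)$. Take a sequence of these values tending to zero, and pass to a limit of the couplings. The limit has $P=Q=p$, $H_T=0$ and $U(T)\ge V(p)$. Hence $Y=f(X)$ for a permutation $f$ that preserves $p$.

If $f(x)\notin B(x)$, move mass $\eta$ from $(x,f(x))$ to a favourite of $x$. This creates $H(Y|X)$ of order $\eta\log(1/\eta)$ and changes the other term of $\phi$ by $O(\eta)$. For small $\eta$, the new coupling is trustworthy and earns more than $V(p)$. Therefore $f(x)\in B(x)$ for all $x$.

If some $B(x)$ has a second element, then $g(p)>0$ and two of the favourite sets intersect. Marginals near $p$ then contribute only to $E_1$. For these marginals, the conditional distribution $p(\cdot|B(x))$ shows that $h(P)$ is bounded away from zero. This contradicts the choice of the sequence. ∎

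When favourites are unique, $U$ is regular and the exponent has an explicit form.

**Corollary 4.4.** *Suppose that $B(x)=\{f(x)\}$ for all $x$. For $0<\beta<\infty$, let*
$$a_\beta(y)=\max_x\frac{p(x)e^{\beta U(y,x)}}{\sum_zp(z)e^{\beta U(z,x)}}.$$
*For $y\in f(\mathcal X)$, let $a_\infty(y)=\max_{x:f(x)=y}p(x)/p(y)$. Then*
$$e^{-E^*}=\max\Big\{\min_{0\le\rho\le1}\sum_{y\in f(\mathcal X)}p(y)a_\infty(y)^\rho,\ \ \sup_\beta\ \inf_{\rho\ge0}\sum_yp(y)a_\beta(y)^\rho\Big\}.$$
*The supremum is over those $\beta$ with $\max_ya_\beta(y)>1$, and is zero if there are none.*

*Proof.* Let $P_f$ be the distribution of $f(X)$ when $X\sim P$. We first show that $E^*=\min\{E',E''\}$, where
$$E'=\min_P\big[D(P_f)+g(P)^+\big],\qquad E''=\inf\{D(Q):U(T)>V(P)\}.$$
If $g(P)\ge0$, the only relevant coupling is $Y=f(X)$, and it contributes $D(P_f)+g(P)$.

If $g(P)<0$, the members of $\mathcal O(P)$ have $\phi=0$ by Lemma 3.1. Their contribution to $E_1$ therefore also occurs in $E_2$. The couplings admitted in $E_2$ for this $P$ include $Y=f(X)$, and they are limits of couplings with $U(T)>V(P)$. Conversely, $U(T)>V(P)$ forces $g(P)<0$. This proves the decomposition.

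For fixed $Q$, the least value of $g(P)$ subject to $P_f=Q$ is $-\mathbb E_Q\log a_\infty$. Write $t^+=\max_{0\le\rho\le1}\rho t$. The minimax theorem and the identity
$$\min_Q\big[D(Q)-\rho\,\mathbb E_Q\log a\big]=-\log\sum_yp(y)a(y)^\rho,\tag{9}$$
applied on $f(\mathcal X)$, show that $e^{-E'}$ is the first term in the statement.

By part 1 of Lemma 3.1, Lagrange duality applies to the program defining $V$. It gives
$$V(P)=\inf_{\beta>0}\frac1\beta\sum_xP(x)\log\frac{\sum_zp(z)e^{\beta U(z,x)}}{p(x)}.$$
Thus $Q$ is the second marginal of a coupling with $U(T)>V(P)$ if and only if $\mathbb E_Q\log a_\beta>0$ for some $\beta$. Consequently,
$$E''=\inf_{\beta>0}\ \inf\{D(Q):\mathbb E_Q\log a_\beta>0\}.\tag{10}$$
The inner set is nonempty exactly when $\max_y a_\beta(y)>1$. In that case, Lagrange duality and (9) give the second term. ∎

#### 4.1.1 An illustrative example

*Example 4.1.* Let $\mathcal X=\{0,1\}$ and $p(1)=1/3$. Let $U(1,0)=1$ and $U(0,1)=-c$, where $c>0$. Whatever the value of $c$, the sender prefers every letter to be recovered as $1$. In the notation of the preceding proof, $E'=\log3$.

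If $c=1$, then $a_\beta(y)=\frac23W(y)/p(y)$, where $W$ is the distribution proportional to $p(y)e^{\beta y}$. The condition in (10) reads $D(Q)-D(Q\|W)>\log\frac32$. Hence $E^*=H_\infty=\log\frac32$. On the exponential scale, the receiver does no better than without communication.

Now let $c\to0$ and take $\beta=c^{-1/2}$. Then $a_\beta(1)\to2$ and $a_\beta(0)\to\frac13$. For $Q(1)=\frac23$, we get $\mathbb E_Q\log a_\beta\to\frac13\log\frac43>0$. Thus, for small $c$,
$$E^*\le D(Q)=\tfrac13\log2<\log\tfrac32.$$
The two senders rank the recovered symbols in the same way, yet the second reveals exponentially more truth. □

## 5 Graph theoretic characterization

In this section $p$ is uniform, as in [1]. The exponent then depends only on the hypergraph whose edges are the sets $B(x)$.

**Definition 5.1.** The *fractional covering number* of $U$ is
$$\tau=\min\Big\{\sum_ya(y):\ a\ge0,\ a(B(x))\ge1\text{ for all }x\Big\}.$$

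Let $H_B(P)$ be the least mutual information of a favourite coupling with first marginal $P$. This is the hypergraph form of Körner's entropy [10]. Since $I(X;Y)=\min_RD(T\|P\times R)$, minimizing first over $T$ gives
$$H_B(P)=\min_R\sum_xP(x)\log\frac1{R(B(x))},\tag{11}$$
where $R$ ranges over distributions on $\mathcal X$.

**Proposition 5.1.** *For uniform $p$,*
$$\log q-E(\Delta)=\sup\{H_B(P):H(P)>\log q-\Delta\}.$$
*This function is continuous on $(0,\infty)$. It tends to $H_B(p)$ as $\Delta\downarrow0$ and equals $\log\tau$ at $\Delta=\infty$.*

*Proof.* Here $\phi(T)=H(Y|X)\ge0$. So $\mathcal O(P)$ consists of all favourite couplings, and $D(P)+h(P)=\log q-H_B(P)$.

If $g(P)\le0$, each symbol in the support of $P$ has one favourite. The unique favourite coupling then has $\phi=0$, and its contribution to $E_2$ already occurs in $E_1$. Since $H_\infty=\log q$, the formula follows.

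By (11), $H_B$ is concave. The supremum is therefore concave in $\Delta$, and hence continuous. Its limit at zero follows from the continuity of $H_B$ at the interior point $p$. Finally, the minimax theorem applied to (11) gives $\max_PH_B(P)=\log\tau$. ∎

At exact equilibrium we can say much more than the exponent.

**Theorem 5.2.** *Let $p$ be uniform and $U$ regular. Let $t_n=q^n\operatorname{tr}J_n$ for any equilibrium outcomes $J_n$, so that one possible choice is $t_n=\mathfrak I(U_n)$. There is a constant $K$, depending only on $U$, such that the following hold for large $n$.*

1. *If $\tau<q$, then $(1-K/n)\,\tau^{n-2}\le t_n\le K\tau^n$.*
2. *If $\tau=q$, the favourites are unique and define a permutation $f$. If $f$ is the identity, then $t_n=q^n$. Otherwise $q^n/n^K\le t_n\le Kq^n/n$.*

*Proof.* Put $\mu=q^nJ_n$. An equilibrium outcome minimizes the regret
$$L=\sum_{\mathbf x,\mathbf y}\mu(\mathbf x,\mathbf y)\big(m_n(\mathbf x)-U_n(\mathbf y,\mathbf x)\big).$$
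The diagonal terms give $L\ge\sum_{\mathbf x}\mu(\mathbf x,\mathbf x)m_n(\mathbf x)$.

For each $\lambda>|C|$, there is an $\eta>0$ such that, for large $n$, at most $\lambda^n$ sequences have fewer than $\eta n$ letters outside $C$. The other sequences have $m_n\ge\delta\eta n$. Hence
$$t_n\le\lambda^n+\frac{L}{\delta\eta n}.\tag{12}$$

Let $a$ attain $\tau$, so that $a\le1$. Apply Lemma 3.2 with $b=q^{-n}a^{\otimes n}$ and with $j_{\mathbf x}$ proportional to $b$ on $B_n(\mathbf x)$. It gives
$$L\le\sum_{\mathbf x}a^{\otimes n}(\mathbf x)m_n(\mathbf x)\le Mn\tau^n.\tag{13}$$
Regularity forces $a=1$ on $C$, so $\tau\ge|C|$. If $\tau>|C|$, then (12) with $\lambda=\tau$ and (13) give $t_n\le K\tau^n$. If $\tau=|C|$, then $a$ is the indicator of $C$ and (13) gives $L=0$. The diagonal of $\mu$ is then supported on $C^n$, so $t_n\le\tau^n$.

For the lower bound, linear programming duality gives $\nu\ge0$ with
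$$\sum_x\nu(x)=\tau,\qquad\sum_{x:\,y\in B(x)}\nu(x)\le1\quad\text{for all }y.$$
In particular, $\nu\le1$. If $\tau<q$, some symbol $u$ has $\nu(u)<1$. Define
$$w(\mathbf x)=\binom n2^{-1}\sum_{i<j}\mathbf 1\{x_i=x_j=u\}\prod_{l\ne i,j}\nu(x_l).$$
These weights sum to $\tau^{n-2}$, and $\sum_{\mathbf x:\,\mathbf y\in B_n(\mathbf x)}w(\mathbf x)\le1$ for each $\mathbf y$.

If $u$ occurs $k\ge2$ times in $\mathbf x$, then $\binom n2w(\mathbf x)\le\binom k2\nu(u)^{k-2}$, which is bounded in $k$. If it occurs fewer times, $w(\mathbf x)=0$. Hence $\max w=O(n^{-2})$.

Let $d(\mathbf x)$ be the mass that row $\mathbf x$ of $\mu$ places outside $B_n(\mathbf x)$. Then $\sum_{\mathbf x}d(\mathbf x)\le L/\delta$, and (1) gives
$$1\le d(\mathbf x)+\sum_{\mathbf y\in B_n(\mathbf x)}\mu(\mathbf y,\mathbf y).$$
Multiplying by $w(\mathbf x)$, summing, and using (13), we get
$$\tau^{n-2}\le(\max w)\,L/\delta+t_n\le O(\tau^n/n)+t_n.$$
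This proves part 1.

If $\tau=q$, then $\nu\equiv1$. The sets $B(x)$ are then disjoint, so they are singletons and define a permutation $f$. If $f$ is the identity, only the truthful outcome has zero regret, and $t_n=q^n$.

Otherwise $|C|<q$. Extend $f$ to sequences letter by letter. Apply Lemma 3.2 with $j_{\mathbf x}$ uniform on the Hamming ball of radius one about $f(\mathbf x)$, and with $b\equiv q^{-n}/(1+n(q-1))$. This gives $L\le3Mq^n$. Now (12), with $|C|<\lambda<q$, gives $t_n\le Kq^n/n$.

Finally, let $k=\lceil6M/\delta\rceil$. A pair in which $\mathbf y$ differs from $f(\mathbf x)$ in at least $k$ places has regret at least $6M$. Such pairs therefore carry at most half of the total mass $q^n$. By (1), the remaining pairs carry mass at most $(qn)^kt_n$. So $t_n\ge q^n/(2(qn)^k)$. ∎

### 5.1 Informativeness in stars, chains and cycles

The obfuscation graph of [1] has an edge from $x$ to $y\ne x$ when $U(y,x)\ge0$. Suppose that all its edges have the same positive weight. The table compares the values found in [1] with those given by Theorem 5.2.

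| Obfuscation graph | $\mathfrak I(U)$ | $\tau$ | $\mathfrak I(U_n)$ |
|---|---|---|---|
| Star | $1$ | $1$ | $\Theta(1)$ |
| Chain | $\lceil q/2\rceil$ | $q-1$ | $\Theta((q-1)^n)$ |
| Cycle | $q/2$ | $q$ | $q^n\,n^{-\Theta(1)}$ |

For cycles, and for chains with $q\ge4$, linking the reports thus reveals exponentially more truth than repeating the least informative one-letter equilibrium. We end by showing that regularity is needed.

*Example 5.1.* Let $\mathcal X=\{0,1,2,3\}$. Let $U(1,0)=1$, let $U(0,x)=0$ for $x=1,2,3$, and let all other off-diagonal values be $-1$. Then $B(0)=\{1\}$, and $B(x)=\{0,x\}$ for $x\in C=\{1,2,3\}$. Hence $\tau=2$.

Recovering each $0$ as $1$ and every other letter correctly is feasible and has zero regret. So every equilibrium outcome has zero regret, and its diagonal vanishes outside $C^n$. By (1), only sequences in $C^n$ are ever recovered. Each $\mathbf x\in C^n$ is its own only favourite in $C^n$, so it is recovered correctly. Therefore $\mathfrak I(U_n)=3^n$, although $\tau^n=2^n$. □

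## 6 Conclusion

For an i.i.d. source with full support and a regular additive utility function, the truth revealed by optimal persuasion has a single-letter exponent. All equilibrium outcomes share this exponent. For a uniform source it is determined by a fractional covering number, while for other sources it can depend on the intensity of the sender's preferences. When the truth is tied with a lie for first place and $p(C)>e^{-E^*}$, the rate of the least informative equilibrium outcome remains open in general.

## References

[1] R. Deori and A. A. Kulkarni. Informativeness and trust in Bayesian persuasion. arXiv:2408.13822, 2024.

[2] R. Deori and A. A. Kulkarni. Information revelation through signalling. arXiv:2202.10145, 2022.

[3] A. S. Vora and A. A. Kulkarni. Shannon meets Myerson: Information extraction from a strategic sender. arXiv:2006.10641, 2020.

[4] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

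[5] M. Le Treust and T. Tomala. Persuasion with limited communication capacity. *Journal of Economic Theory*, 184, 2019.

[6] E. Akyol, C. Langbort and T. Başar. Information-theoretic approach to strategic communication as a hierarchical game. *Proceedings of the IEEE*, 105(2), 2017.

[7] E. Yachbes and É. Tardos. Quantifying theoretical AI alignment guarantees: Receiver-utility bounds in Bayesian persuasion. arXiv:2606.22226, 2026.

[8] M. O. Jackson and H. F. Sonnenschein. Overcoming incentive constraints by linking decisions. *Econometrica*, 75(1), 2007.

[9] R. J. McEliece and E. C. Posner. Hide and seek, data storage, and entropy. *Annals of Mathematical Statistics*, 42(5), 1971.

[10] J. Körner. Coding of an information source having ambiguous alphabet and the entropy of graphs. In *Transactions of the Sixth Prague Conference on Information Theory*, 1973.

[11] K. Marton. Error exponent for source coding with a fidelity criterion. *IEEE Transactions on Information Theory*, 20(2), 1974.

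[12] I. Issa, A. B. Wagner and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66(3), 2020.

[13] J. Liao, O. Kosut, L. Sankar and F. P. Calmon. Tunable measures for information leakage and applications to privacy-utility tradeoffs. *IEEE Transactions on Information Theory*, 65(12), 2019.

[14] I. Csiszár and J. Körner. *Information Theory: Coding Theorems for Discrete Memoryless Systems*. Second edition, Cambridge University Press, 2011.
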